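\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A Telescoping Solution of the Symmetric\\ Join the Shortest Orbit Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimitriou expressed the equilibrium distribution of the stable, symmetric, Markovian join the shortest orbit queue with two orbits as a series of product forms. We give a short, self-contained proof of this theorem on the whole stability region, after correcting four errors in its printed formulas. The distribution is obtained by differencing a series that telescopes on the horizontal boundary. No compensation on that boundary is needed, and convergence follows from one elementary inequality. The proof also gives the normalization constant in closed form.
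\end{abstract}

\section{Introduction}
This work concerns a Markovian single server system without waiting room, in which a blocked job enters the shorter of two orbit queues and each non-empty orbit retries at the same constant rate. The model is due to Dimitriou \cite{dim}. His main result \cite[Theorem 3]{dim} represents the equilibrium distribution, for every load $\rho<1$, as a series of product forms. Our aim is a simpler proof of that representation.

The join the shortest queue (JSQ) problem without retrials goes back to \cite{haight,king}. It was solved by complex analysis in \cite{flatto,cohen}, and the extended version of \cite{dft} gives an elementary proof of Cohen's product formula for a boundary generating function. The compensation method (CM) of Adan, Wessels and Zijm \cite{awz,awz2} builds the probabilities directly, by adding product forms that repair the two boundaries in turn; see also \cite[Chapter 11]{als}.

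The proof in \cite{dim}, the only one we know for the retrial model, is a matrix version of CM. It finds the first term from tail asymptotics and an auxiliary process, and then compensates on both boundaries. Convergence is deduced from Rouch\'e's theorem, the limits of several ratios of roots and coefficients, and lemmas of \cite{awz}.

\paragraph{Fundamental contribution:} We show that the horizontal boundary can be removed from the problem. If $f$ solves the interior equation and vanishes for $n=0$, then
\[
f(m,n+1)-(1+\rho)f(m,n)+\rho f(m,n-1),
\]
suitably extended to $n=0$, solves the interior equation and both horizontal boundary equations (Lemma \ref{key}). The required $f$ vanishes for $n=0$ because its series telescopes. It involves a single sequence of weights, and these satisfy $|w_i|\le(1+\rho)^{-i}$ by inspection. Thus the horizontal compensation step and the asymptotic analysis of the coefficients both disappear. These two steps are present in CM even without retrials, so the gain is not just a passage from matrices to scalars. Beyond basic facts on Markov chains, no outside result is used.

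Several ingredients are borrowed. The product forms, the vertical compensation step and the use of Foster's criterion \cite{foster} are those of \cite{awz}. Censoring was applied to a two-orbit retrial queue in \cite{song}, and \cite[Section 3]{dim2} observes that the busy states of the present model form a JSQ system with coupled servers. Telescoping compensation series are used for zero boundary conditions in \cite{hrt}. Lemma \ref{key} reflects a factorization, \eqref{dec} below, of the kind called decoupling in \cite{bm}; for degenerate reflected Brownian motions, related ideas express invariant densities through theta-type series and their derivatives \cite{fikr,dff}. The reciprocals of the roots $1,\rho$ of our difference operator already play a special role in \cite[Section 2.1]{dft}. We have not found Lemma \ref{key} in the literature.

The formulas of \cite{dim} cannot be proved exactly as printed. The phase vector on the vertical boundary and the vertical compensation coefficient are incorrect, and there are two smaller slips. Theorem \ref{main} is the corrected statement, for the same parameters and the same states. Appendix \ref{app} shows that the corrections are necessary and recovers the other recursions of \cite{dim} unchanged.

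\paragraph{Application oriented contribution:} For $\rho<1$ we evaluate the normalization constant, which is left as an infinite sum in \cite{dim}; without retrials, a closed form is known from \cite{awz}. This makes the constant in the tail asymptotics explicit. We also obtain a truncation bound that is uniform over the states.

Section \ref{model} sets up the equilibrium equations and shows that $\rho<1$ is necessary for stability. Section \ref{prelim} contains two lemmas, and Section \ref{comp} proves the main theorem. Section \ref{num} works out an example in which the series has one term.

\section{Model description and stability condition}\label{model}
Arrivals form a Poisson process of rate $\lambda>0$, and service times are exponential with rate $\mu>0$. A job that finds the server idle is served at once. Any other job enters the shorter of two unbounded orbits, ties being broken by a fair coin. While the server is idle, each non-empty orbit sends it a job at rate $\alpha>0$. Put
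\[
\rho=\frac{\lambda(\lambda+2\alpha)}{2\alpha\mu},\qquad \kappa=\frac{\lambda+2\alpha}{\lambda+\alpha}\in(1,2).
\]

The state is $(m,n,k)$, where $m$ is the length of the shorter orbit, $m+n$ is the length of the longer one, and $k=0$ or $1$ according as the server is idle or busy. This defines an irreducible Markov process $X$ with bounded rates. A blocked arrival moves $(m,n)$ to $(m+1,n-1)$ if $n\ge1$, and to $(m,1)$ if $n=0$. A successful retrial moves it to $(m,n-1)$ if the job comes from the strictly longer orbit, and to $(m-1,n+1)$ otherwise. When the stationary distribution exists, we write it as $\mathbf q(m,n)=(q_{m,n}(0),q_{m,n}(1))^T$.

Let $d(m,n)$ be the number of non-empty orbits. Thus $d(0,0)=0$, $d(0,n)=1$ for $n\ge1$, and $d(m,n)=2$ for $m\ge1$. The equilibrium equations at the idle states are
\begin{equation}\label{idle}
(\lambda+\alpha d(m,n))\,q_{m,n}(0)=\mu\, q_{m,n}(1).
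\end{equation}
Their solutions are the vectors
\begin{equation}\label{lift}
\mathbf x(m,n)=b(m,n)\,\bth_{d(m,n)},\qquad \bth_d=\Big(\frac{\mu}{\lambda+\alpha d},\,1\Big)^T,
\end{equation}
where $b$ is any scalar function. Substitute \eqref{lift} in the equilibrium equations at the busy states and divide by $\alpha\mu/(\lambda+2\alpha)$. With the notation $Tb(m,n)=b(m,n)+2\rho\, b(m-1,n)$, they become
\begin{align}
2\rho\, b(0,0)&=\kappa b(0,1),\label{e1}\\
(2\rho+\kappa)b(0,1)&=\kappa b(0,2)+2b(1,0)+2\rho\, b(0,0),\label{e2}\\
(2\rho+\kappa)b(0,n)&=\kappa b(0,n+1)+b(1,n-1),&&n\ge2,\label{e3}\\
2(1+\rho)b(m,0)&=Tb(m,1),&&m\ge1,\label{e4}\\
2(1+\rho)b(m,1)&=Tb(m,2)+2b(m+1,0)+2\rho\, b(m,0),&&m\ge1,\label{e5}\\
2(1+\rho)b(m,n)&=Tb(m,n+1)+b(m+1,n-1),&&m\ge1,\ n\ge2.\label{e6}
\end{align}
We call \eqref{e3} the vertical equation, \eqref{e4} and \eqref{e5} the horizontal equations, and \eqref{e6} the interior equation. The next statement is a variant of \cite[Proposition 1]{dim}.

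\begin{proposition}\label{flow}
If $X$ has a stationary distribution, then
\begin{equation}\label{norm}
2q_{0,0}(1)+(2-\kappa)\sum_{n\ge1}q_{0,n}(1)=2(1-\rho)\frac{\lambda}{\mu}.
\end{equation}
In particular, $\rho<1$.
\end{proposition}
\begin{proof}
Let $B=\sum_{m,n}q_{m,n}(1)$ and $R=\alpha\sum_{m,n}d(m,n)q_{m,n}(0)$. Balancing the flow across each cut $\{2m+n\le L\}$ and summing over $L$ gives $\lambda B=R$. Summing \eqref{idle} gives $\mu B=\lambda(1-B)+R=\lambda$. By \eqref{idle} again, the relation $\lambda B=R$, divided by $\alpha\mu/(\lambda+2\alpha)$, reads
\[
2\rho B=2B-2q_{0,0}(1)-(2-\kappa)\sum_{n\ge1}q_{0,n}(1).
\]
This is \eqref{norm}, whose left side is positive by irreducibility.
\end{proof}

From now on $\rho<1$. Stability is not assumed; it will follow from the construction.

\section{Preliminary results}\label{prelim}
The first lemma replaces the two horizontal equations by a zero boundary condition.

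\begin{lemma}\label{key}
Let $f(m,n)$, $m,n\ge0$, satisfy the interior equation \eqref{e6} for all $m,n\ge1$, and let $f(m,0)=0$ for all $m\ge0$. Then
\begin{equation}\label{diff}
\begin{aligned}
b(m,n)&=f(m,n+1)-(1+\rho)f(m,n)+\rho f(m,n-1),&&m\ge0,\ n\ge1,\\
b(m,0)&=\tfrac12 f(m,1)-\rho f(m-1,1),&&m\ge1,
\end{aligned}
\end{equation}
satisfies \eqref{e4}--\eqref{e6}.
\end{lemma}
\begin{proof}
Equation \eqref{e6} has constant coefficients, so it passes from $f$ to $b$ for $n\ge2$. Fix $m\ge1$. The equations for $f$ at $n=1$ and $n=2$ are
\[
Tf(m,2)=2(1+\rho)f(m,1),\qquad Tf(m,3)=2(1+\rho)f(m,2)-f(m+1,1).
\]
Therefore
\begin{align*}
Tb(m,1)&=Tf(m,2)-(1+\rho)Tf(m,1)\\
&=(1+\rho)\big[f(m,1)-2\rho f(m-1,1)\big]=2(1+\rho)b(m,0),\\[1mm]
Tb(m,2)&=Tf(m,3)-(1+\rho)Tf(m,2)+\rho\, Tf(m,1)\\
&=2(1+\rho)b(m,1)-f(m+1,1)+\rho f(m,1)+2\rho^2f(m-1,1)\\
&=2(1+\rho)b(m,1)-2b(m+1,0)-2\rho\, b(m,0).
\end{align*}
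These are \eqref{e4} and \eqref{e5}.
\end{proof}

The second lemma is Foster's classical criterion \cite{foster}. It spares us from checking positivity and equation \eqref{e2}.

\begin{lemma}\label{foster}
Let $G$ be the generator of an irreducible Markov process with bounded rates on a countable set. Let $x\ne0$ be a real, absolutely summable row vector such that $xG$ vanishes in all coordinates except possibly one. Then the process is ergodic, and $x$ is a multiple of its stationary distribution.
\end{lemma}
\begin{proof}
The coordinates of $xG$ sum to zero by Fubini's theorem, so $xG=0$. Choose $\Lambda$ so that $P=I+G/\Lambda$ is stochastic. From $x=xP$ we get $|x|\le|x|P$ coordinatewise. Both sides have the same finite sum, so they are equal. Hence a stationary distribution exists, and it is unique by irreducibility. The vectors $|x|$ and $|x|+x$ are non-negative, summable and invariant, so both are multiples of it.
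\end{proof}

\section{Compensation on a single boundary}\label{comp}
We now construct a function $f$ for Lemma \ref{key}, in such a way that the resulting $b$ also satisfies the vertical equation.

\subsection{Step 1: The product forms}
The function $\gamma^m\delta^n$ satisfies \eqref{e6} for all $m,n\ge1$ whenever
\begin{equation}\label{kernel}
K(\gamma,\delta):=\gamma^2+(2\rho+\gamma)\delta^2-2(1+\rho)\gamma\delta=0.
\end{equation}
For $0<t\le\rho^2$, the quadratics $K(t,\cdot)$ and $K(\cdot,t)$ are convex and positive at $0$, while
\[
K\Big(t,\frac{t}{2+\rho}\Big)=\frac{t^2(t-\rho^2)}{(2+\rho)^2}\le0,\qquad K(t,t)=t^2(t-1)<0.
\]
So we may start from $\gamma_0=\rho^2$, let $\delta_i$ be the smaller root of $K(\gamma_i,\cdot)$, and let $\gamma_{i+1}$ be the smaller root of $K(\cdot,\delta_i)$. These signs give
\begin{equation}\label{order}
0<\gamma_{i+1}<\delta_i\le\frac{\gamma_i}{2+\rho},\qquad i\ge0.
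\end{equation}
The roots of $K(\gamma_0,\cdot)$ are $\delta_0=\rho^2/(2+\rho)$ and $\delta_{-1}:=\rho$. Since $\gamma_i$ and $\gamma_{i+1}$ are the two roots of $K(\cdot,\delta_i)$,
\begin{equation}\label{vieta}
\gamma_i+\gamma_{i+1}=2(1+\rho)\delta_i-\delta_i^2.
\end{equation}

\subsection{Step 2: The telescoping series}
Let $\beta_i=2-\kappa+(\kappa-1)\delta_i=(\lambda+\alpha\delta_i)/(\lambda+\alpha)$, which lies in $(0,1)$, and define
\begin{equation}\label{w}
w_0=1,\qquad w_{i+1}=\frac{\gamma_{i+1}-\beta_i\delta_i}{\gamma_i-\beta_i\delta_i}\,w_i .
\end{equation}
By \eqref{order}, the numerator has modulus at most $\delta_i$ and the denominator is at least $(1+\rho)\delta_i$. Hence
\begin{equation}\label{bound}
|w_i|\le(1+\rho)^{-i},
\end{equation}
and the series
\begin{equation}\label{F}
F(m,n)=\sum_{i\ge0}\big(w_i\gamma_i^m-w_{i+1}\gamma_{i+1}^m\big)\delta_i^n
\end{equation}
converges absolutely for all $m,n\ge0$.

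\begin{lemma}\label{series}
The function $F$ satisfies \eqref{e6} for all $m,n\ge1$ and \eqref{e3} for all $n\ge1$. Moreover, $F(m,0)=\rho^{2m}$ for all $m\ge0$.
\end{lemma}
\begin{proof}
Every product form in \eqref{F} satisfies \eqref{e6}. The $i$th summand satisfies \eqref{e3} for $n\ge1$ provided that
\[
(w_i-w_{i+1})\big[(2\rho+\kappa)\delta_i-\kappa\delta_i^2\big]=w_i\gamma_i-w_{i+1}\gamma_{i+1}.
\]
By \eqref{vieta} the bracket equals $\gamma_i+\gamma_{i+1}-\beta_i\delta_i$, so this condition is \eqref{w}. For $n=0$ the series telescopes to $w_0\gamma_0^m=\rho^{2m}$.
\end{proof}

Since $K(\rho^2,\rho)=0$, Lemma \ref{key} applies to
\[
f(m,n)=F(m,n)-\rho^{2m+n}.
\]
Define $b$ by \eqref{diff}, and define $b(0,0)$ by \eqref{e1}. Then \eqref{e4}--\eqref{e6} hold. The difference operator in \eqref{diff} annihilates $\rho^n$, so
\begin{equation}\label{bF}
b(m,n)=F(m,n+1)-(1+\rho)F(m,n)+\rho F(m,n-1),\qquad m\ge0,\ n\ge1.
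\end{equation}
Consequently $b$ inherits \eqref{e3}, for $n\ge2$, from $F$. Thus $b$ satisfies all of \eqref{e1}--\eqref{e6} except possibly \eqref{e2}.

\subsection{Step 3: Summability \& normalization constant}
Since $\gamma_i\le\rho^2$ and $\delta_i\le\rho$, the bound \eqref{bound} shows that $F$, $f$ and $b$ are $O(\rho^{2m+n})$. So $b$ is absolutely summable.

Next we evaluate the left side of \eqref{norm} for $b$. Summing \eqref{bF} over $n$ and using $F(0,0)=1$ gives
\[
\sum_{n\ge1}b(0,n)=\rho-F(0,1).
\]
The vertical equation for $F$ at $n=1$ is $\kappa F(0,2)=(2\rho+\kappa)F(0,1)-\rho^2$. Hence
\[
2b(0,0)=\frac{\kappa}{\rho}\big[F(0,2)-(1+\rho)F(0,1)+\rho\big]=\kappa-\rho+(2-\kappa)F(0,1).
\]
When the two expressions are combined, $F(0,1)$ cancels:
\begin{equation}\label{mass}
2b(0,0)+(2-\kappa)\sum_{n\ge1}b(0,n)=\rho+\kappa(1-\rho)>0.
\end{equation}

We can now state the main result. Put $\phi(\delta)=(1-\delta)(\rho-\delta)/\delta$ and, for $i\ge0$,
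\begin{equation}\label{coef}
h_i=w_i\,\phi(\delta_i),\qquad c_i=-w_i\,\phi(\delta_{i-1}),\qquad
\bxi_i=w_i(\delta_{i-1}-\delta_i)\Big(\frac{\rho}{\gamma_i}-\frac12\Big)\bth_2 .
\end{equation}

\begin{theorem}\label{main}
For $\rho<1$ the process $X$ is ergodic, and
\begin{align}
\mathbf q(m,n)&=\mathcal C^{-1}\sum_{i\ge0}\big(h_i\gamma_i^m+c_{i+1}\gamma_{i+1}^m\big)\delta_i^n\,\bth_{d(m,n)}\label{m1}\\
&=\mathcal C^{-1}\Big(h_0\gamma_0^m\delta_0^n+\sum_{i\ge1}\big(c_i\delta_{i-1}^n+h_i\delta_i^n\big)\gamma_i^m\Big)\bth_{d(m,n)},&&m\ge0,\ n\ge1,\label{m2}\\
\mathbf q(m,0)&=\mathcal C^{-1}\sum_{i\ge0}\gamma_i^m\bxi_i,&&m\ge1,\label{m3}\\
\mathbf q(0,0)&=\frac{\alpha}{\lambda}\,q_{0,1}(0)\,\bth_0.\label{m4}
\end{align}
The series converge absolutely, also when summed over the states, and
\begin{equation}\label{C}
\mathcal C=\frac{\mu}{2\lambda}\Big(\frac{\lambda+2\alpha}{\lambda+\alpha}+\frac{\rho}{1-\rho}\Big).
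\end{equation}
\end{theorem}
\begin{proof}
The vector $\mathbf x$ obtained from $b$ by \eqref{lift} is absolutely summable, and it is non-zero by \eqref{mass}. It satisfies the equilibrium equations at all states except possibly $(0,1,1)$. By Lemma \ref{foster}, $X$ is ergodic and $\mathbf x=\mathcal C\mathbf q$ for some constant $\mathcal C$. Comparing \eqref{mass} with \eqref{norm} gives \eqref{C}.

It remains to write out $b$. The operator in \eqref{bF} multiplies $\delta^n$ by $\phi(\delta)$, which gives \eqref{m1}. Inserting $f(m,1)=\sum_{i\ge0}w_i(\delta_i-\delta_{i-1})\gamma_i^m$ in \eqref{diff} gives \eqref{m3}, and \eqref{e1} gives \eqref{m4}. In the stated ranges of $m$ and $n$,
\begin{equation}\label{terms}
|h_i|\gamma_i^m\delta_i^n\le|w_i|\rho^{2m+n},\qquad
|c_i|\gamma_i^m\delta_{i-1}^n\le|w_i|\rho^{2m+n},\qquad
\gamma_i^m|\bxi_i|\le|w_i|\rho^{2m}\bth_2,
\end{equation}
the last inequality being coordinatewise. With \eqref{bound}, this proves absolute convergence and justifies the regrouping \eqref{m2}.
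\end{proof}

The decay rate $\rho^2$, which precedes the construction in \cite{dim}, is now a consequence of it.

\begin{corollary}\label{tail}
Let $\rho<1$ and fix $n$. As $m\to\infty$, the vector $\rho^{-2m}\mathbf q(m,n)$ tends to $\mathcal C^{-1}h_0\delta_0^n\bth_2$ if $n\ge1$, and to $\mathcal C^{-1}\bxi_0$ if $n=0$. Both limits are positive. Moreover, keeping only the terms $i<N$ in \eqref{m1} or \eqref{m3} changes $q_{m,n}(1)$ by at most $\mathcal C^{-1}(2+\rho)\rho^{2m+n-1}(1+\rho)^{-N}$.
\end{corollary}
\begin{proof}
The limits follow from \eqref{terms} by dominated convergence, since $\gamma_i<\rho^2$ for $i\ge1$. They are positive because $\delta_0<\rho$ and $\gamma_0<2\rho$. The truncation error is at most $\mathcal C^{-1}\rho^{2m+n}\sum_{i\ge N}(|w_i|+|w_{i+1}|)$, and \eqref{bound} applies.
\end{proof}

\begin{remark}
For $\kappa=1$, equations \eqref{e1}--\eqref{e6} describe the ordinary symmetric JSQ system with arrival rate $2\rho$ and unit service rates. Then $\beta_i=2-\kappa+(\kappa-1)\delta_i=1$, and \eqref{bound}--\eqref{mass} remain valid. By Lemma \ref{foster}, $b$ is proportional to the stationary distribution of that system. So the same argument proves the series representation of \cite{awz} for $\rho<1$.
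\end{remark}

\section{Numerical example}\label{num}
Suppose that $2\mu=\lambda+2\alpha$ and $\lambda<\alpha$, so that $\rho=\lambda/\alpha<1$. Then $\beta_0=2\rho/(2+\rho)$, which equals $\gamma_1/\delta_0$ by \eqref{vieta}. Hence $w_i=0$ for $i\ge1$, and each series reduces to its first term.

For instance, take $\lambda=2$, $\alpha=4$ and $\mu=5$. Then $\rho=1/2$, $\kappa=5/3$, $\delta_0=1/10$, $\mathcal C=10/3$, and
\[
q_{m,0}(1)=0.18\cdot4^{-m},\qquad q_{m,n}(1)=1.08\cdot4^{-m}\,10^{-n},\qquad m\ge0,\ n\ge1.
\]
These values can be checked by hand in \eqref{e1}--\eqref{e6}. Table \ref{tab} gives the exact mass of each region. The masses add up to one, and the server is busy with probability $\lambda/\mu=0.4$.

\begin{table}[ht]
\centering
\caption{Stationary probabilities of the four regions for $\lambda=2$, $\alpha=4$, $\mu=5$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
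&$m=n=0$&$m=0,\ n\ge1$&$m\ge1,\ n=0$&$m,n\ge1$&Total\\ \hline
Idle&0.45&0.10&0.03&0.02&0.60\\ \hline
Busy&0.18&0.12&0.06&0.04&0.40\\ \hline
\end{tabular}
\end{table}

\appendix
\section{Comparison with the original statement}\label{app}
This appendix is not used in the proof of Theorem \ref{main}. The sequences $\gamma_i,\delta_i$ are those of \cite{dim}, and the vector $\bth$ there is a multiple of $\bth_2$. The coefficients are defined there by recursions, which we now derive from \eqref{coef}. First, \eqref{w} gives
\begin{equation}\label{rc}
c_{i+1}=-\frac{\gamma_{i+1}-\beta_i\delta_i}{\gamma_i-\beta_i\delta_i}\,h_i,\qquad i\ge0.
\end{equation}
Next, expanding both sides shows that
\begin{equation}\label{dec}
(2\rho+\gamma)\,\delta\phi(\delta)=(2\rho-\gamma)\big(\rho+\gamma-(1+\rho)\delta\big)+K(\gamma,\delta).
\end{equation}
Apply this at the two zeros $(\gamma_i,\delta_i)$ and $(\gamma_i,\delta_{i-1})$ of $K$. The quotient and the difference of the two identities give, respectively,
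\begin{align}
h_i&=-\frac{(\rho+\gamma_i)/\delta_i-(1+\rho)}{(\rho+\gamma_i)/\delta_{i-1}-(1+\rho)}\,c_i,&&i\ge1,\label{rh}\\
\bxi_i&=\frac{2\rho+\gamma_i}{2(1+\rho)\gamma_i}\,(c_i\delta_{i-1}+h_i\delta_i)\,\bth_2,&&i\ge0,\label{rx}
\end{align}
where $c_0=0$. Relation \eqref{rh} is \cite[(24)]{dim}. In the matrix notation of that paper,
\[
-\mathbf C_{0,0}^{-1}(\mathbf A_{1,-1}+\gamma\mathbf A_{0,-1})\bth_2=\frac{2\rho+\gamma}{2(1+\rho)}\,\bth_2,
\]
so \eqref{rx} for $i=0$ is \cite[(17)]{dim}. Likewise, \eqref{m4} is the relation $\mathbf q(0,0)=-\mathbf A_{0,0}^{-1}\mathbf A_{0,-1}\mathbf q(0,1)$ stated there. The four differences are as follows.
\begin{enumerate}
\item Theorem 3 of \cite{dim} uses the direction $\bth_2$ also for $m=0$, $n\ge1$. Only one orbit retries in those states, so \eqref{idle} forces the direction $\bth_1$.
\item Formula (19) of \cite{dim} is \eqref{rc} with $(\lambda+\mu)/\mu$ in place of $\beta_i$. The distribution determines $c_1/h_0$, through the limits
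\[
\lim_{n\to\infty}\delta_0^{-n}q_{m,n}(1)=\mathcal C^{-1}(h_0\gamma_0^m+c_1\gamma_1^m),\qquad m=1,2.
\]
The map $\beta\mapsto(\gamma_1-\beta\delta_0)/(\gamma_0-\beta\delta_0)$ is injective and $\beta_0<1<(\lambda+\mu)/\mu$, so the printed value is never the right one. In the numerical instance of Section \ref{num} it gives $c_1/h_0=10/11$ instead of $0$.
\item Formula (21) of \cite{dim} is \eqref{rx} for $i=1$ with an extra summand $-\gamma_0\bxi_0/\gamma_1$. This summand must be dropped, as the coefficient of $\gamma_1^m$ in \eqref{e4} shows.
\item In the second series of \cite[Theorem 3]{dim}, the letters $h$ and $c$ are interchanged inside the sum. The regrouping of the first series is \eqref{m2}.
\end{enumerate}

\end{document}
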